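\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AF}{\texttt{AdapFail}}

\title{A one-step proof that Containment characterises\\ AdapFail algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\L}atuszy\'nski and Rosenthal showed that an adaptive MCMC algorithm with
Diminishing Adaptation violates Containment exactly when it is \AF, i.e.\ when
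its own convergence times escape to infinity with positive probability. We
deduce both implications from one identity, which concerns a single transition
of the algorithm. The proof uses no coupling, no exceptional event and no
products of random kernels. It also shows that the two ways of failing have the
same limiting probability.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm explores a target distribution $\pi$
by iterating a kernel that preserves it. Usually a whole family $P_\theta$,
$\theta\in\Theta$, of such kernels is available, and their speeds differ
greatly. Adaptive algorithms (see e.g.\ \cite{HST01}) revise $\theta$ during the
run in the light of the output so far. The output is then no longer Markovian,
and its convergence needs a separate argument.

Roberts and Rosenthal \cite{RR07} proved convergence under two hypotheses.
\emph{Diminishing Adaptation} asks that successive kernels become close.
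\emph{Containment} asks that the chain would mix in a time bounded in
probability if its current kernel were frozen. The second hypothesis is the
harder one to check \cite{BRR11,CGL15}, and some algorithms converge without it
\cite{FMP11}. {\L}atuszy\'nski and Rosenthal \cite[Theorem 3.3]{LR14} explained
why it should be imposed all the same: under Diminishing Adaptation, the
algorithms that violate it are exactly those in a class, called \AF, whose
members are asymptotically slower than every ergodic nonadaptive chain.

Their proof, which is the only one we know of, is modelled on the coupling of
\cite{RR07}. It isolates an event on which $M$ successive adaptations are all of
size $O(\eps/M^2)$, controls the complement by a union bound, and on that event
compares the product of the realised kernels with a power of the frozen kernel
through a sequence of intermediate products. One must then pass from the product
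to the law of the algorithm. These differ when the parameters react to the
states (Example~\ref{ex:product}), so this passage relies on the coupling
construction.

Here we show that all of these steps can be dropped. We look only at the
\emph{last} transition, and observe that the conditional laws of the algorithm
obey the recursion of the frozen chain up to a vanishing error. By induction the
two stay close, and the theorem follows in both directions at once.

The idea of comparing with a frozen kernel is due to \cite{RR07}; see
\cite[Lemma 8]{BR24} for a recent version, again by coupling. Making the
comparison in expectation goes back to \cite{AFMP11} and
\cite[Section 4.1]{FMP11}, where quantitative bounds of this kind are used to
prove ergodicity. The limit \eqref{eq:close} below should therefore be regarded
as known. Carrying a one-step error forward by contraction is also familiar from
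the perturbation theory of Markov chains, e.g.\ \cite{Mit05}. Our contribution
is the short, complete route from the definitions to the equivalence, and we use
no result from these papers.

Section~\ref{sec:AF} sets up the \AF{} class and recovers its comparison with
nonadaptive chains. Section~\ref{sec:C} proves the main theorem, using only the
definitions from Section~\ref{sec:AF}. Section~\ref{sec:ex} gives two examples
on a two-point space.

\section{The \AF{} class}\label{sec:AF}

Let $P_\theta$, $\theta\in\Theta$, be Markov kernels on $(\X,\cF)$, jointly
measurable in $(\theta,x)$, with stationary distribution $\pi$. Write
$\|\mu-\nu\|=\sup_{B\in\cF}|\mu(B)-\nu(B)|$. As usual \cite{MT09}, $\cF$ is
countably generated. The supremum can then be taken over a countable generating
algebra, which makes the distances below measurable. Each $P_\theta$ is Harris
ergodic, so that
\[
 M_\eps(x,\theta):=\inf\{k\ge1:\|P_\theta^k(x,\cdot)-\pi\|\le\eps\}
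\]
is finite for all $x$, $\theta$ and $\eps>0$.

An adaptive algorithm $\mathcal A$ is a process $(X_n,\theta_n)_{n\ge0}$, with
fixed starting values and history $\cG_n=\sigma(X_j,\theta_j:j\le n)$, such that
\begin{equation}\label{eq:dyn}
 \PP(X_{n+1}\in B\mid \cG_n,\theta_{n+1})=P_{\theta_{n+1}}(X_n,B),
 \qquad B\in\cF .
\end{equation}
The rule that produces the parameters is arbitrary. Fix $\sigma$-fields $\cH_n$
with $\sigma(X_n,\theta_n)\subseteq\cH_n\subseteq\cG_n$, representing what is
known at time $n$. The law of the algorithm $k$ steps later, and its convergence
time from time $n$, are
\[
 A_n^k:=\mathcal L(X_{n+k}\mid\cH_n),\qquad
 M^A_{\eps,n}:=\inf\{k\ge1:\|A_n^k-\pi\|\le\eps\},
\]
with $\inf\emptyset=\infty$. (Speaking of this convergence time presupposes that
the conditional laws exist, as they always do on a standard Borel space.)

\begin{defi}[\cite{LR14}]
We write $\mathcal A\in\AF$ if, for some $\eps>0$,
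\[
 \delta_A(\eps):=\lim_{M\to\infty}\limsup_{n\to\infty}
 \PP\big(M^A_{\eps,n}>M\big)>0 .
\]
\end{defi}

\begin{remark}\label{rem:reading}
In \cite{LR14} the time $M^A_{\eps,n}$ is written $M^A_\eps(X_n,\theta_n)$, where
$M^A_\eps(x,\theta)$ is the convergence time of the algorithm started at
$(x,\theta)$. The two agree literally when $(X_n,\theta_n)$ is a
time-homogeneous Markov chain, as it is when $\theta_n$ records the clock and
whatever else the adaptation rule remembers. In general the notation must refer,
as it does in the proof and the example of \cite{LR14}, to the run
\emph{continued} from time $n$. Resetting the clock would make the main theorem
false (Example~\ref{ex:slow}). Our choice of $\cH_n$ covers conditioning on the
current pair alone as well as on the entire past.
\end{remark}

The name of the class is justified by the next two statements, which contain
Proposition~2.6 and Theorem~2.7 of \cite{LR14}.

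\begin{prop}\label{prop:nonadap}
If $(Y_n)$ is a Markov chain with kernel $P_\theta$, then for every $\eps>0$,
\[
 \lim_{K\to\infty}\lim_{n\to\infty}\PP\big(M_\eps(Y_n,\theta)>K\big)=0 .
\]
In particular, this chain is not in \AF.
\end{prop}

\begin{proof}
By ergodicity the inner limit is $\pi\{x:M_\eps(x,\theta)>K\}$, and $M_\eps$ is
finite.
\end{proof}

\begin{thm}\label{thm:compare}
Let $Z_n$ be either the constant $M_\eps(x,\theta)$, or $M_\eps(Y_n,\theta)$ with
$(Y_n)$ as above. Then
\[
 \inf_{K>0}\ \limsup_{n\to\infty}\PP\big(M^A_{\eps,n}>KZ_n\big)=\delta_A(\eps).
\]
\end{thm}

\begin{proof}
The infimum is the limit as $K\to\infty$. Since $Z_n\ge1$,
\[
 \PP(M^A_{\eps,n}>K^2)-\PP(Z_n>K)\ \le\ \PP(M^A_{\eps,n}>KZ_n)\ \le\
 \PP(M^A_{\eps,n}>K).
\]
Let $n\to\infty$ and then $K\to\infty$, using Proposition~\ref{prop:nonadap}.
\end{proof}

\section{Equivalence with the failure of Containment}\label{sec:C}

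We recall the two conditions of \cite{RR07}.

\begin{defi}[Containment]
For every $\eps>0$, the random variables $M_\eps(X_n,\theta_n)$, $n\ge0$, are
bounded in probability.
\end{defi}

\begin{defi}[Diminishing Adaptation]
The random variables
$D_n:=\sup_{x}\|P_{\theta_{n+1}}(x,\cdot)-P_{\theta_n}(x,\cdot)\|$ tend to $0$ in
probability. Since $0\le D_n\le1$, this is the same as $\EE D_n\to0$.
\end{defi}

Each $M_\eps(X_n,\theta_n)$ is finite, so finitely many terms cannot affect
boundedness in probability. Thus Containment fails exactly when, for some
$\eps>0$,
\[
 \delta_C(\eps):=\lim_{M\to\infty}\limsup_{n\to\infty}
 \PP\big(M_\eps(X_n,\theta_n)>M\big)>0 .
\]

\begin{thm}\label{thm:main}
Let $\mathcal A$ satisfy Diminishing Adaptation. Then for all $0<\eps<\eps'$,
\begin{equation}\label{eq:main}
 \delta_C(\eps')\le\delta_A(\eps)\qquad\text{and}\qquad
 \delta_A(\eps')\le\delta_C(\eps).
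\end{equation}
In particular, $\mathcal A\in\AF$ if and only if Containment fails.
\end{thm}

\begin{proof}
Put $F_n^k:=P_{\theta_n}^k(X_n,\cdot)$, so that $F_n^{k+1}=F_n^kP_{\theta_n}$.
The laws $A_n^k$ nearly obey the same recursion: for $B\in\cF$, almost surely,
\begin{equation}\label{eq:step}
 A_n^{k+1}(B)-(A_n^kP_{\theta_n})(B)
 =\EE\big[P_{\theta_{n+k+1}}(X_{n+k},B)-P_{\theta_n}(X_{n+k},B)
 \,\big|\,\cH_n\big].
\end{equation}
Indeed, the first terms on the two sides agree by \eqref{eq:dyn} and the tower
property. The second terms agree because $\theta_n$ is $\cH_n$-measurable and
$X_{n+k}$ has conditional law $A_n^k$.

Whatever $B$ is, the integrand in \eqref{eq:step} is at most
$D_n+\dots+D_{n+k}$ in absolute value. Take the supremum over a countable
generating algebra, and then expectations. As a Markov kernel cannot increase
total variation distance, we get
\begin{align*}
 \EE\|A_n^{k+1}-F_n^{k+1}\|
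 &\le \EE\|A_n^{k+1}-A_n^kP_{\theta_n}\|
      +\EE\|A_n^kP_{\theta_n}-F_n^kP_{\theta_n}\|\\
 &\le \EE[D_n+\dots+D_{n+k}]+\EE\|A_n^k-F_n^k\|.
\end{align*}
Both $A_n^0$ and $F_n^0$ are the point mass at $X_n$, so induction on $k$ gives
\begin{equation}\label{eq:close}
 \lim_{n\to\infty}\EE\|A_n^k-F_n^k\|=0\qquad\text{for every }k .
\end{equation}

Now fix $M$, and let $a_n:=\min_{1\le k\le M}\|A_n^k-\pi\|$ and
$f_n:=\min_{1\le k\le M}\|F_n^k-\pi\|$. By \eqref{eq:close},
$|a_n-f_n|\le\max_{1\le k\le M}\|A_n^k-F_n^k\|\to0$ in probability. Hence, as
$n\to\infty$,
\[
 \PP\big(M_{\eps'}(X_n,\theta_n)>M\big)=\PP(f_n>\eps')
 \ \le\ \PP(a_n>\eps)+o(1)=\PP\big(M^A_{\eps,n}>M\big)+o(1).
\]
Letting $n\to\infty$ and then $M\to\infty$ yields the first inequality in
\eqref{eq:main}. Exchanging $a_n$ and $f_n$ yields the second.
\end{proof}

\begin{remark}
In \cite{LR14} each implication halves both the accuracy $\eps$ and the
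probability $\delta$. In \eqref{eq:main} no probability is lost, and
$\delta_A(\eps)$ and $\delta_C(\eps)$ have the same limit as $\eps\downarrow0$.
\end{remark}

\begin{remark}
The distance $\|A_n^k-\pi\|$ need not decrease in $k$, which is why the proof
takes minima. If one prefers the convention of \cite{RR07}, in which $X_{n+1}$
is drawn using $\theta_n$, the only change is that $\theta_{n+k+1}$ becomes
$\theta_{n+k}$ in \eqref{eq:step}.
\end{remark}

\section{Two small examples}\label{sec:ex}

We use the two-state family considered in \cite{FMP11,LR14}. Here $\X=\{0,1\}$,
$\pi$ is uniform, and $P_\theta$ switches state with probability
$\theta\in(0,1)$. One step of $P_\theta$ multiplies the distance to $\pi$ by
$|1-2\theta|$.

\begin{example}\label{ex:slow}
Let $\theta_n=1/(n+1)$ for $n\ge1$, so that Diminishing Adaptation holds. For
$n\ge1$,
\[
 \|F_n^k-\pi\|=\frac12\Big(\frac{n-1}{n+1}\Big)^{k},\qquad
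 \|A_n^k-\pi\|=\frac12\prod_{j=n+1}^{n+k}\frac{j-1}{j+1}.
\]
For fixed $k$ both tend to $1/2$, so $\delta_C(\eps)=\delta_A(\eps)=1$ for
$\eps<1/2$. Thus Containment fails and the algorithm is in \AF. Yet
$\theta_1=1/2$, so $X_n$ has law exactly $\pi$ for all $n\ge1$, whatever the
starting values. A run restarted with its clock reset would therefore always
converge in one step, which confirms the claim in Remark~\ref{rem:reading}.
\end{example}

\begin{example}\label{ex:product}
Let $X_0=0$ and $\theta_1=1/2$. Put $\theta_2=1/4$ if $X_1=0$, and
$\theta_2=3/4$ if $X_1=1$. Then $(P_{\theta_1}P_{\theta_2})(0,\cdot)=\pi$ for
every outcome, whereas $\PP(X_2=1)=1/4$. So neither the product of the realised
kernels nor its expectation is the law of the algorithm. Identity
\eqref{eq:step} avoids this difficulty by working with that law from the start.
\end{example}

\begin{thebibliography}{AFMP11}

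\bibitem[AFMP11]{AFMP11}
Y.~Atchad\'e, G.~Fort, E.~Moulines and P.~Priouret.
Adaptive Markov chain Monte Carlo: theory and methods.
In \emph{Bayesian Time Series Models}. Cambridge University Press, 2011.

\bibitem[BR24]{BR24}
A.~Brown and J.S.~Rosenthal.
Weak convergence of adaptive Markov chain Monte Carlo.
arXiv:2406.00820, 2024.

\bibitem[BRR11]{BRR11}
Y.~Bai, G.O.~Roberts and J.S.~Rosenthal.
On the containment condition for adaptive Markov chain Monte Carlo algorithms.
\emph{Adv. Appl. Stat.}, 21(1):1--54, 2011.

\bibitem[CG{\L}$^+$15]{CGL15}
R.V.~Craiu, L.~Gray, K.~{\L}atuszy\'nski, N.~Madras, G.O.~Roberts and
J.S.~Rosenthal.
Stability of adversarial Markov chains, with an application to adaptive MCMC
algorithms.
\emph{Ann. Appl. Probab.}, 25(6):3592--3623, 2015.

\bibitem[FMP11]{FMP11}
G.~Fort, E.~Moulines and P.~Priouret.
Convergence of adaptive and interacting Markov chain Monte Carlo algorithms.
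\emph{Ann. Statist.}, 39(6):3262--3289, 2011.

\bibitem[HST01]{HST01}
H.~Haario, E.~Saksman and J.~Tamminen.
An adaptive Metropolis algorithm.
\emph{Bernoulli}, 7(2):223--242, 2001.

\bibitem[{\L}R14]{LR14}
K.~{\L}atuszy\'nski and J.S.~Rosenthal.
The containment condition and AdapFail algorithms.
\emph{J. Appl. Probab.}, 51(4):1189--1195, 2014.
Statements are numbered as in arXiv:1307.1799.

\bibitem[Mit05]{Mit05}
A.Yu.~Mitrophanov.
Sensitivity and convergence of uniformly ergodic Markov chains.
\emph{J. Appl. Probab.}, 42(4):1003--1014, 2005.

\bibitem[MT09]{MT09}
S.P.~Meyn and R.L.~Tweedie.
\emph{Markov Chains and Stochastic Stability}, second edition.
Cambridge University Press, 2009.

\bibitem[RR07]{RR07}
G.O.~Roberts and J.S.~Rosenthal.
Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms.
\emph{J. Appl. Probab.}, 44(2):458--475, 2007.

\end{thebibliography}

\end{document}
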